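# AUC Optimization Is Doubly Robust: Minimax Risk under Arbitrary Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly supervised AUC optimization is usually justified by assuming that both training sets are mixtures of the same two clean distributions. We remove this assumption and let a fraction $\alpha$ of the positive set and a fraction $\beta$ of the negative set be arbitrary. Classification error is known to be of first order in such contamination. We show that AUC risk is of second order. For separable classes its minimax value tends to exactly

$$\frac{\alpha\beta}{2(1-\alpha)(1-\beta)}$$

whenever $\alpha+\beta<1$. One learner achieves this bound for every class of finite VC dimension, without knowing $\alpha$ or $\beta$. For overlapping classes we determine the minimax excess risk of linear scoring in all parameters, up to a logarithm in the sampling terms. No method that returns a linear scorer attains these bounds, even with small-loss trimming. We also give an oracle-efficient boosting algorithm that reaches the same limits against an adversary who sees the sample.

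**Index Terms:** AUC optimization, weakly supervised learning, malicious noise, minimax risk, multicalibration.

## 1 Introduction

The area under the ROC curve (AUC) is the probability that a model scores a random positive instance above a random negative one. It is the usual objective when classes are imbalanced or the decision threshold is not known in advance.

AUC also behaves well under weak supervision. Xie et al. [1] showed that noisy label, positive-unlabeled, multi-instance and semi-supervised AUC optimization all reduce to ranking one contaminated set above another. If both sets are mixtures of the clean class distributions, the contaminated risk is an increasing affine function of the clean risk. To limit the remaining damage, they proposed the reversed partial AUC (rpAUC), which trims low-scoring positives and high-scoring negatives.

The mixture assumption fails when mislabeled instances are atypical, when instances belong to neither class, or when data are poisoned. The affine identity fails with it. How much AUC must then be lost, and does trimming recover the rest?

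In this work, we answer both questions. The loss is governed by the *product* of the two contamination rates, a property we call double robustness. To see why, suppose that the classes are separable, and let $g$ be the likelihood ratio of the two contaminated distributions. On the positive region, only contamination of the negative set can lower $g$. Hence $\mathbb E[1/g(X)]\le\beta/(1-\alpha)$ for a clean positive $X$. Likewise $\mathbb E[g(X')]\le\alpha/(1-\beta)$ for a clean negative $X'$. A ranking error requires $g(X')/g(X)\ge1$, and the two instances are independent, so Markov's inequality multiplies the two bounds.

Since the contamination is arbitrary, $g$ cannot be estimated. We identify a learnable substitute and prove the following.

1. **Separable classes.** From $n$ instances per set, the clean AUC risk is at most
$$\frac{\big(\sqrt{\alpha\beta}+O(\sqrt{d\ln n/n})\big)^2}{2(1-\alpha)(1-\beta)},$$
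where $d$ is the VC dimension. The limit is exactly optimal. With 10% contamination in each set it is 0.62%, whereas any method that returns a linear scorer can be forced to lose over 5.5%.
2. **Overlapping classes.** If the best linear scorer has risk at most $\rho$, and $\eta=\max\{\alpha,\beta\}\le1/2$, the minimax excess risk has order
$$\alpha\beta+\min\{\eta,\sqrt{\eta\rho}\}+\sqrt{\rho d/n}+d/n,$$
up to a factor $\ln n$ on $d$. The same learner is consistent whenever the mixture assumption does hold.
3. **Adaptive contamination.** A boosting algorithm reaches the same limits when the contaminating instances are chosen after the clean ones are drawn. Its slower rate in $n$ is unavoidable in that model.

Sections 2 and 3 give background and notation. Section 4 derives the guarantees from a single condition on the scorer. Section 5 shows how to learn such a scorer and proves the lower bounds. Section 6 presents the boosting algorithm, and Section 7 concludes.

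## 2 Related Work

The mixture model, also called mutual contamination, was studied by Scott et al. [3]. Menon et al. [2] proved the affine identity for AUC, Charoenphakdee et al. [4] extended it to symmetric surrogates, and [1] built a common framework on it. Outside this model, AUC consistency is known for instance-dependent noise that preserves the order of the posterior [5], and Werner [6] studied breakdown points of ranking methods. To our knowledge, the optimal AUC under arbitrary contamination of both sets was not known.

Our contamination model is that of Huber's robust tests [7], where the clean distributions are given. In classification with malicious noise of rate $\tau$, the optimal error is $\tau/(1-\tau)$ for deterministic hypotheses [8]. The closest work is that of Blanc [10]. Answering a question of Cesa-Bianchi et al. [9], he showed that randomized hypotheses attain the optimal error $\tau/(2(1-\tau))$ for VC classes. He also showed that improper learning is necessary, and that calibrated multiaccurate predictors can be post-processed into optimal classifiers. These results concern realizable classification and give first-order bounds. That optimal error corresponds to one point on the ROC curve of our scorer. The quadratic AUC risk, its exact constant and the rate for overlapping classes are new here.

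When one set is clean and the classes are separable, consistency is familiar from positive-unlabeled and reliable learning [11], [12], [13]. The product formula connects those results to two-sided contamination.

Our algorithms adapt known tools. The condition in Section 4 is a Hellinger-type form of multicalibration [14], which was applied to density ratios in [15]. We learn it by defensive forecasting with two-point randomization [16], [17], [18], run over an empirical cover as in [19]. The boosting step is the logistic update of [20]. Dividing a score by a uniform variable is the device of priority sampling [21]. Adaptive and oblivious contamination are compared in general in [22], and separated for mean testing in [23].

## 3 Preliminary

Let $P$ and $N$ be the clean positive and negative distributions on a space $\mathcal X$. A scorer may be randomized, in which case each instance receives its score independently. The AUC risk, which is one minus the AUC, is

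$$R(f;P,N)=\Pr[f(X)<f(X')]+\tfrac12\Pr[f(X)=f(X')],\qquad (X,X')\sim P\otimes N .$$

We abbreviate it to $R(f)$. The learner receives $n\ge2$ independent instances from each of

$$A=(1-\alpha)P+\alpha C,\qquad B=(1-\beta)N+\beta D. \tag{1}$$

The rates $\alpha,\beta\in[0,1)$ and the distributions $C,D$ are arbitrary and unknown. The mixture model of [1] is the case $C=N$, $D=P$. Put

$$a=\frac{\alpha}{1-\alpha},\qquad b=\frac{\beta}{1-\beta},\qquad \kappa=(1-\alpha)(1-\beta).$$

Then $ab<1$ exactly when $\alpha+\beta<1$.

Let $\mathcal F$ be a benchmark class of deterministic scorers. Let $\mathcal H$ consist of their *level sets* $\{f>t\}$ and $\{f\ge t\}$, for $t\in[-\infty,\infty]$. We assume that $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, and satisfies the usual measurability conditions. For a confidence parameter $\delta\le1/2$, write

$$\varepsilon_n=\frac{d\ln n+\ln(1/\delta)}{n}.$$

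The classes are *separable* if $P(S)=1$ and $N(S)=0$ for some $S\in\mathcal H$. This is equivalent to $R(f)=0$ for some $f\in\mathcal F$, as one sees by thresholding $f$ at its essential supremum under $N$. All constants in $O(\cdot)$ are universal.

For nonnegative numbers, write $u\preceq_\varepsilon v$ if $\sqrt u\le\sqrt v+\sqrt\varepsilon$. Minkowski's inequality shows that this relation can be summed and integrated:

$$u_s\preceq_{\varepsilon_s}v_s\ \text{ for all }s\quad\Longrightarrow\quad \textstyle\int u_s\ \preceq_{\int\varepsilon_s}\ \int v_s . \tag{2}$$

We use two standard facts. By Sauer's lemma, $\mathcal H$ has at most $(k+1)^d$ traces on $k$ points. Next, suppose that a family of sets has at most $\Pi$ traces on any $2k$ points, and let $\hat\mu$ be the empirical measure of $k$ independent draws from $\mu$. The relative deviation inequalities [24, Theorem 5.1] imply that, with probability at least $1-\delta$, every $S$ in the family satisfies

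$$\big|\sqrt{\mu(S)}-\sqrt{\hat\mu(S)}\big|\le2\sqrt{\ln(8\Pi/\delta)/k}. \tag{3}$$

## 4 A Unified View of Arbitrary Contamination

### 4.1 Balanced Scorers

Let $p$ be a possibly randomized scorer with finitely many values in $(0,1)$, and let $g=p/(1-p)$ be its odds. For a set $S$ and an interval $I$, define

$$U(S,I)=\mathbb E_A[(1-p)\,1_S(x)\,1_I(p)],\qquad V(S,I)=\mathbb E_B[p\,1_S(x)\,1_I(p)].$$

If $g$ were the likelihood ratio $dA/dB$, these two quantities would always agree.

**Definition 1.** For $\varepsilon\in(0,1]$, the scorer $p$ is *$\varepsilon$-balanced* if $\big|\sqrt{U(S,I)}-\sqrt{V(S,I)}\big|\le\sqrt\varepsilon$ for every interval $I$ and every $S$ such that $S$ or $S^c$ belongs to $\mathcal H$.

The definition involves only $A$ and $B$. The results of this section therefore hold for all decompositions (1) at once.

Call a function *unimodal* if its superlevel sets are intervals.

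**Lemma 2 (change of measure).** Let $p$ be $\varepsilon$-balanced, let $S$ or $S^c$ belong to $\mathcal H$, and let $\phi:(0,1)\to[0,M]$ be unimodal. Then

$$\Big|\sqrt{\mathbb E_A[(1-p)\phi(p)1_S]}-\sqrt{\mathbb E_B[p\,\phi(p)1_S]}\Big|\le\sqrt{M\varepsilon}.$$

*Proof.* Write $\phi=\int_0^M1[\phi>s]\,ds$ and apply (2) in both directions. ∎

### 4.2 Separable Classes

The optimal constant comes from one further randomization. Define

$$G(x)=g(x)/\xi,$$

where $\xi$ is uniform on $(0,1)$ and is drawn afresh for each instance.

**Theorem 3 (double robustness).** Let $p$ be $\varepsilon$-balanced. For every $S\in\mathcal H$,

$$R(G)\le P(S^c)+N(S)+\frac{\big(\sqrt{A(S^c)B(S)}+7\sqrt\varepsilon\big)^2}{2\kappa}. \tag{4}$$

In particular, if the classes are separable, then

$$\sqrt{R(G)}\le\sqrt{ab/2}+5\sqrt{\varepsilon/\kappa}. \tag{5}$$

In that case every threshold $t>0$ also satisfies

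$$(1-\alpha)P(G<t)\preceq_{(1+t/4)\varepsilon}\frac{\beta t}4,\qquad(1-\beta)N(G\ge t)\preceq_{(1+1/t)\varepsilon}\frac\alpha t. \tag{6}$$

*Proof.* Let $\mu$ be $A$ restricted to $S$, and let $\nu$ be $B$ restricted to $S^c$. Integrals against these measures include the randomness of $p$.

For $K>0$, the function $\phi(p)=\min\{1/p,\,K/(1-p)\}$ is unimodal and at most $1+K$. It satisfies $(1-p)\phi=\min\{1/g,K\}$ and $p\phi\le1$. Apply Lemma 2 to $\phi(p)$ on $S$ and to $\phi(1-p)$ on $S^c$. This gives

$$\int\min\{1/g,K\}\,d\mu\preceq_{(1+K)\varepsilon}B(S),\qquad\int\min\{g,K\}\,d\nu\preceq_{(1+K)\varepsilon}A(S^c). \tag{7}$$

We now choose the truncation levels. Put

$$u=\sqrt{A(S^c)}+\sqrt\varepsilon,\quad v=\sqrt{B(S)}+\sqrt\varepsilon,\quad c=\sqrt{1+\frac{4\sqrt\varepsilon}{uv}},\quad\bar\alpha=c^2u^2,\quad\bar\beta=c^2v^2 .$$

Since $c^2-c\ge(c^2-1)/2$, we have $v+2\sqrt\varepsilon/(cu)\le cv$. The same holds with $u$ and $v$ interchanged. Hence (7) yields

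$$\int\min\{1/g,4/\bar\alpha\}\,d\mu\le\bar\beta,\qquad\int\min\{g,4/\bar\beta\}\,d\nu\le\bar\alpha .$$

Define $s$ and $s'$ by

$$\mu(1/g>4/\bar\alpha)=s\bar\alpha\bar\beta/4,\qquad\nu(g>4/\bar\beta)=s'\bar\alpha\bar\beta/4 .$$

Then $s,s'\in[0,1]$. Outside these two events, the integrals of $1/g$ and $g$ are at most $(1-s)\bar\beta$ and $(1-s')\bar\alpha$, respectively.

A positive with odds $g$ and a negative with odds $g'$ are misranked with probability $\Pr[\xi'<\xi g'/g]\le\min\{1,g'/(2g)\}$. Both $\mu$ and $\nu$ have mass at most one. The $\mu\otimes\nu$ mass of misranked pairs is therefore at most

$$\frac{\bar\alpha\bar\beta}4(s+s')+\frac{\bar\alpha\bar\beta}2(1-s)(1-s')\le\frac{\bar\alpha\bar\beta}2,$$

where we used $2ss'\le s+s'$. Moreover,

$$\sqrt{\bar\alpha\bar\beta}=uv+4\sqrt\varepsilon\le\sqrt{A(S^c)B(S)}+7\sqrt\varepsilon .$$

Since $\kappa\,P\otimes N\le A\otimes B$, and clean pairs outside $S\times S^c$ have mass at most $P(S^c)+N(S)$, inequality (4) follows.

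If $S$ separates the classes, then $A(S^c)\le\alpha$ and $B(S)\le\beta$, which gives (5). In this case $(1-\alpha)P\le\mu$ and $(1-\beta)N\le\nu$. So (6) follows from (7) together with

$$\Pr[g/\xi<t]=(1-g/t)_+\le\tfrac t4\min\{1/g,4/t\},\qquad\Pr[g/\xi\ge t]=\tfrac1t\min\{g,t\}.\qquad∎$$

As $\varepsilon\to0$, (6) bounds the product of the false negative and false positive rates at every threshold: $\mathrm{FNR}\cdot\mathrm{FPR}\le ab/4$. The area under this hyperbola has order $ab\ln(1/ab)$ for small $ab$, so (5) does not follow from the bounds at individual thresholds.

For comparison with classification, suppose that the two labels are observed with frequencies $w_A$ and $w_B$. The overall noise rate is then $\tau=w_A\alpha+w_B\beta$. At $t=2w_B/w_A$, (6) gives limiting classification error at most $\tau/(2(1-\tau))$, the optimal value found in [10].

### 4.3 Overlapping Classes

Fix $f\in\mathcal F$. To handle ties, extend each instance to $z=(x,p,\omega)$, where $p$ is its realized score and $\omega$ is an independent uniform variable. Write $z<_pz'$ if $(p,\omega)$ precedes $(p',\omega')$ lexicographically. Define $z<_fz'$ in the same way from $(f(x),\omega)$. Let

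$$E=\{(z,z'):z<_pz',\ z>_fz'\}.$$

The mass of clean pairs misranked by $p$ alone is $(P\otimes N)(E)$. The mass misranked by $f$ alone is $(N\otimes P)(E)$. Hence

$$R(p)-(P\otimes N)(E)=R(f)-(N\otimes P)(E)\ge0. \tag{8}$$

We next discard low-scoring positives and high-scoring negatives, an idea taken from rpAUC [1]. Here the trimming follows the benchmark $f$ and occurs only in the analysis.

**Lemma 4 (trimmed exchange).** Let $p$ be $\varepsilon$-balanced, let $S_1,S_2$ be level sets of $f$, and put $E'=E\cap\{x\in S_1,\ x'\notin S_2\}$. Then

$$(A\otimes B)(E')\preceq_{16\varepsilon}(B\otimes A)(E').$$

*Proof.* Split $E'$ into $E_1=E'\cap\{p\le1/2\}$ and $E_2=E'\cap\{p>1/2\}$. Fix one instance of the pair and both tie-breakers. The level sets of $f$ are nested, so the section of $E_i$ in the other instance is a product $S\times I$. Here $S$ or $S^c$ is a level set and $I$ is an interval.

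Each function $\phi$ below is set to zero outside $I$. It is monotone on $I$, and hence unimodal. Note also that $p\le p'$, and so $g\le g'$, on $E$.

On $E_1$, apply Lemma 2 to the first instance with $\phi(p)=1/(1-p)\le2$. Then apply it to the second instance with $\phi(p')=g/p'\le g/p\le2$. Integrating each step by (2) gives

$$(A\otimes B)(E_1)\preceq_{2\varepsilon}\int_{E_1}g\,d(B\otimes B)\preceq_{2\varepsilon}\int_{E_1}\frac g{g'}\,d(B\otimes A)\le(B\otimes A)(E_1).$$

On $E_2$, apply Lemma 2 to the second instance with $\phi(p')=1/p'\le2$. Then apply it to the first with $\phi(p)=1/(g'(1-p))\le1/p'\le2$. This gives

$$(A\otimes B)(E_2)\preceq_{2\varepsilon}\int_{E_2}\frac1{g'}\,d(A\otimes A)\preceq_{2\varepsilon}\int_{E_2}\frac g{g'}\,d(B\otimes A)\le(B\otimes A)(E_2).$$

Thus $(A\otimes B)(E_i)\preceq_{8\varepsilon}(B\otimes A)(E_i)$ for $i=1,2$. Adding these by (2) proves the lemma. ∎

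**Theorem 5 (general case).** Let $p$ be $\varepsilon$-balanced. For $f\in\mathcal F$, define

$$\Lambda_1=\inf_S\,[P(S^c)+aN(S)],\qquad\Lambda_2=\inf_S\,[N(S)+bP(S^c)],$$

where $S$ ranges over the level sets of $f$. Then

$$\sqrt{R(p)}\le\sqrt{R(f)+\Lambda_1+\Lambda_2+ab}+4\sqrt{\varepsilon/\kappa}. \tag{9}$$

Moreover, $\Lambda_1\le\min\{a,\sqrt{2aR(f)}\}$ and $\Lambda_2\le\min\{b,\sqrt{2bR(f)}\}$.

*Proof.* We have $\kappa\,P\otimes N\le A\otimes B$ and $B\otimes A=\kappa\,(N+bD)\otimes(P+aC)$. Expanding the product in Lemma 4 gives

$$(P\otimes N)(E')\preceq_{16\varepsilon/\kappa}(N\otimes P)(E)+aN(S_1)+bP(S_2^c)+ab .$$

By (2), we may add the same nonnegative number to both sides. Add

$$R(f)-(N\otimes P)(E)+P(S_1^c)+N(S_2).$$

By (8), the left side becomes at least $R(p)$. Taking the infimum over $S_1$ and $S_2$ proves (9).

The choice $S=\mathcal X$ shows that $\Lambda_1\le a$, which settles the case $a=0$. For fixed $z'$ and $\omega$, the set $\{x:z>_fz'\}$ is a level set. Therefore

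$$P(z<_fz')\ge\Lambda_1-aN(z>_fz').$$

When $z'\sim N$, the quantity $N(z>_fz')$ is uniform on $[0,1]$. So

$$R(f)\ge\int_0^1(\Lambda_1-ay)_+\,dy=\frac{\Lambda_1^2}{2a}.$$

The argument for $\Lambda_2$ is symmetric. ∎

### 4.4 Specialization to Common Cases

First, a balanced scorer remains consistent in the mixture model.

**Corollary 6 (mutual contamination).** If $C=N$, $D=P$ and $\alpha+\beta<1$, every $\varepsilon$-balanced scorer satisfies

$$R(p)-\inf_{f\in\mathcal F}R(f)\le\frac{8\sqrt\varepsilon}{1-\alpha-\beta}.$$

*Proof.* Apply (9) with $(A,B)$ regarded as a clean pair and both rates equal to zero. Risks are at most one, so $R(p;A,B)-R(f;A,B)\le8\sqrt\varepsilon$. Now use the identity

$$R(\cdot\,;A,B)=(1-\alpha-\beta)R(\cdot)+(\alpha+\beta)/2$$

of [1], [2]. It follows by expanding $A\otimes B$, and holds for randomized scorers too. ∎

The theorems also cover the usual scenarios without that model.

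**Noisy labels.** Suppose that the classes have equal priors, and each label is flipped with an instance-dependent probability of at most $\tau\le1/3$. Then (1) holds with $\alpha=\beta=2\tau/(1+\tau)$. The limiting excess risk over $f$ is $O(\tau^2+\sqrt{\tau R(f)})$.

**Positive-unlabeled data.** Here $\alpha=0$, and the unlabeled set needs only a fraction $1-\beta$ of clean negatives. Its other instances need not resemble the labeled positives. For separable classes, $R(G)\le25\varepsilon/(1-\beta)$.

**Multi-instance data.** Draw one instance uniformly from each bag of size $\ell$. Suppose that each positive bag contains a witness with law $P$, and that a fraction $\beta$ of the negative bags is corrupted. Then $\alpha=1-1/\ell$, whatever the other instances are and however they depend on the witness. For separable classes the limiting instance-level risk is at most $(\ell-1)b/2$.

## 5 Theoretical Analyses

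We now show that balanced scorers can be learned, and that the resulting bounds are optimal.

### 5.1 Excess Risk

**Theorem 7.** There is a learner that, given $\mathcal H$ and $n$ instances from each of any two distributions $A$ and $B$, returns an $O(\varepsilon_n)$-balanced scorer with probability at least $1-\delta$. On this event, all bounds of Section 4 hold with $\varepsilon=O(\varepsilon_n)$.

*Proof.* Let $T=\lfloor n/2\rfloor$.

*Step 1: a finite cover.* Pool the first $T$ instances of both samples. Choose one set of $\mathcal H$ for each trace on the pool. Let $\mathcal H_0$ consist of these sets and their complements, so that $|\mathcal H_0|\le2(n+1)^d$.

Apply (3) to symmetric differences of sets in $\mathcal H$. With probability at least $1-\delta/2$, every $S\in\mathcal H$ differs from its representative on a set of mass $O(\varepsilon_n)$ under both $A$ and $B$. Passing to the representative changes $\sqrt U$ and $\sqrt V$ by $O(\sqrt{\varepsilon_n})$. It therefore suffices to balance $\mathcal H_0$, which we now regard as fixed.

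*Step 2: the scorer.* Scores lie on the grid $\{1/n,\dots,1-1/n\}$. A *test* is a triple $e=(S,I,\lambda)$, where $S\in\mathcal H_0$, $I$ is a grid interval, and $\lambda\in[-1/2,1/2]$ is a multiple of $1/n$. The number $M$ of tests satisfies $\ln M=O(d\ln n)$. Start with weights $W_0(e)=1$. In round $t=1,\dots,T$, put

$$Q_t(x,p)=\frac{\sum_eW_{t-1}(e)\,\lambda\,1_S(x)1_I(p)}{\sum_eW_{t-1}(e)}\in[-\tfrac12,\tfrac12].$$

Define a randomized scorer $p_t$ as follows.

- If $Q_t(x,1/n)\le0$, output $1/n$.
- Otherwise, if $Q_t(x,1-1/n)\ge0$, output $1-1/n$.
- Otherwise, there are adjacent grid points $q,q'$ with $Q_t(x,q)>0\ge Q_t(x,q')$. Randomize between them so that $\mathbb E\,Q_t(x,p_t)=0$.

For every $x$,

$$\mathbb E[(1-p_t)Q_t(x,p_t)]\le\frac1{2n},\qquad\mathbb E[-p_tQ_t(x,p_t)]\le\frac1{2n}. \tag{10}$$

This is immediate in the first two cases. In the third, both expectations equal $\mathbb E[(q-p_t)Q_t(x,p_t)]$.

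Take fresh instances $x_t\sim A$ and $x_t'\sim B$. With expectations over the score only, set

$$u_t=1_S(x_t)\,\mathbb E\big[(1-p_t(x_t))\,1_I(p_t(x_t))\big],\qquad v_t=1_S(x_t')\,\mathbb E\big[p_t(x_t')\,1_I(p_t(x_t'))\big].$$

Update the weights by $W_t(e)=W_{t-1}(e)\,(1+\lambda(u_t-v_t))$. The output $p$ scores each instance by $p_t$, with $t$ drawn uniformly and independently for that instance.

*Step 3: balance.* By (10), the total weight grows by a factor of at most $1+1/n$ per round. Hence $W_T(e)\le2M$ for every test.

Let $\bar u_t,\bar v_t$ be the conditional means of $u_t,v_t$ given the earlier rounds. Then $\sum_t\bar u_t=TU$ and $\sum_t\bar v_t=TV$, where $U=U(S,I)$ and $V=V(S,I)$ refer to the output $p$. We have $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, and $(u_t-v_t)^2\le u_t+v_t$. Therefore

$$\mathbb E\Big[\frac{W_{t-1}(e)}{W_t(e)}\,\Big|\,\text{earlier rounds}\Big]\le\exp\big(-\lambda(\bar u_t-\bar v_t)+2\lambda^2(\bar u_t+\bar v_t)\big).$$

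It follows that

$$W_T(e)^{-1}\exp\big(T[\lambda(U-V)-2\lambda^2(U+V)]\big)$$

has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every test satisfies

$$\lambda(U-V)-2\lambda^2(U+V)\le\frac{\ln(4M^2/\delta)}T .$$

If $U+V>0$, the left side is maximized at $\lambda=(U-V)/(4(U+V))$. The maximum is

$$\frac{(U-V)^2}{8(U+V)}\ge\frac{(\sqrt U-\sqrt V)^2}8 .$$

Rounding $\lambda$ toward zero onto its grid loses at most $4/n^2$. Thus $(\sqrt U-\sqrt V)^2=O(\varepsilon_n)$ for all $S$ and $I$. ∎

The running time is $n^{O(d)}$ once the traces are listed. For the kernel classes considered in [1], a margin can replace the dimension.

**Corollary 8 (kernel scorers).** Let $K$ be a kernel with $K(x,x)\le1$. Suppose that some $f$ in the unit ball of its Hilbert space has $f\ge\gamma$ almost surely under $P$, and $f\le-\gamma$ almost surely under $N$. Put $d=\lceil\gamma^{-2}\rceil$. A learner running in time $n^{O(d)}$ achieves (5) with $\varepsilon=O(\varepsilon_n)$, with probability at least $1-\delta$.

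*Proof.* We may assume $T\ge2d$, since otherwise the bound is trivial. In Step 1, use the sets $\{x:\sum_i\pm K(x_i,x)>0\}$, formed from sequences of at most $d$ pooled instances. The sign is positive for instances from $A$ and negative for those from $B$. By the perceptron convergence theorem, one such set $S$ classifies all clean pooled instances correctly.

For a fixed sequence of indices, each remaining instance from $A$ is clean and outside the resulting set $S$ with probability $(1-\alpha)P(S^c)$, independently. The analogous statement holds for $B$. A union bound over at most $(n+1)^d$ sequences shows that, with probability at least $1-\delta/2$, the consistent set has

$$(1-\alpha)P(S^c)+(1-\beta)N(S)=O(\varepsilon_n).$$

Hence $A(S^c)\le\alpha+O(\varepsilon_n)$ and $B(S)\le\beta+O(\varepsilon_n)$. Run Steps 2 and 3 and apply (4), whose proof uses balance only on $S$ and $S^c$. ∎

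### 5.2 Minimax Optimality

Let $\mathcal F$ be the linear scorers on $\mathbb R^k$, so that $d=k+1$. Define

$$\mathfrak R_n(\alpha,\beta,\rho)=\inf_{\hat f}\ \sup_{P,N,C,D}\ \mathbb E\Big[R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big].$$

The supremum is over problems in which some $f\in\mathcal F$ has $R(f)\le\rho$. The learner may know $\alpha,\beta,\rho$ and may return any randomized scorer.

**Theorem 9 (minimax risk).** Let $k\ge3$.

(i) For all $\alpha,\beta\in[0,1)$,

$$\lim_{n\to\infty}\mathfrak R_n(\alpha,\beta,0)=\frac12\min\Big\{1,\ \frac{\alpha\beta}{(1-\alpha)(1-\beta)}\Big\}.$$

(ii) Let $n\ge k$, let $\alpha,\beta,\rho\le1/2$, and put $\eta=\max\{\alpha,\beta\}$ and

$$\Phi(\varepsilon)=\alpha\beta+\min\{\eta,\sqrt{\eta\rho}\}+\sqrt{\rho\varepsilon}+\varepsilon .$$

There are universal constants $c_1,c_2>0$ such that

$$c_1\Phi(k/n)\le\mathfrak R_n(\alpha,\beta,\rho)\le c_2\Phi(k\ln n/n).$$

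*Proof.* For the upper bounds, use Theorem 7 with $\delta=1/n$. In (i), apply (5) if $ab<1$, and use a constant scorer otherwise. In (ii), square (9). With $\Gamma=\Lambda_1+\Lambda_2+ab$, the excess risk is at most

$$\Gamma+O\big(\sqrt{(\rho+\Gamma)\varepsilon}+\varepsilon\big)=O(\Gamma+\sqrt{\rho\varepsilon}+\varepsilon).$$

The bounds on $\Lambda_1,\Lambda_2$ in Theorem 5 show that this is $O(\Phi(\varepsilon))$.

For the lower bounds it suffices to treat each term separately.

*The contamination terms.* Let $\mathbb T$ be the unit circle in the plane spanned by $e_1,e_2$. Fix $s,s'\in(0,1]$, and put $\lambda=s/(s+a)$ and $\lambda'=s'/(s'+b)$. For $u\in\mathbb T$, let $J$ be the arc centered at $u$ that covers a fraction $\lambda$ of the circle. Let $J'$ be the arc centered at $-u$ that covers a fraction $\lambda'$. Define

$$P=(1-s)\delta_{e_3}+s\,\mathrm{Unif}(J),\qquad C=\mathrm{Unif}(\mathbb T\setminus J),$$

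$$N=(1-s')\delta_{-e_3}+s'\,\mathrm{Unif}(J'),\qquad D=\mathrm{Unif}(\mathbb T\setminus J').$$

A contaminant of weight zero may be chosen arbitrarily. Both $A$ and $B$ have constant density on the circle, so the data are independent of $u$.

Draw $u$ uniformly. Given that a clean pair lies on the circle, its law is invariant under rotations and reflections, and is therefore exchangeable. So every learner has average risk at least $ss'/2$.

The linear scorer $f_u(x)=\langle u+2e_3,x\rangle$ can err only when both instances lie in the overlap of the arcs. This overlap covers a fraction $o=(\lambda+\lambda'-1)_+\le\lambda\lambda'$ of the circle. Thus

$$R(f_u)=\frac{ss'o^2}{2\lambda\lambda'}\le\frac{ss'\lambda}2,$$

and $R(f_u)=0$ whenever $ss'\le ab$.

If $ab>0$, take $s=s'=\min\{1,\sqrt{ab}\}$. This proves the lower bound in (i) and gives the term $\alpha\beta$ in (ii).

Next suppose, by symmetry, that $\eta=\alpha$, and that $\alpha,\rho>0$. Take $s'=1$ and $s=\min\{\alpha,\sqrt{\alpha\rho}\}$. Then $\lambda\le1/2$ and $s\lambda\le\rho$, so $R(f_u)\le\min\{s/4,\rho\}$. The average excess risk is at least $s/4$.

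*The term $k/n$.* From now on take $C=P$ and $D=N$, so that the data are clean. Put $j=\lfloor(k-1)/2\rfloor\ge k/4$.

Let $\chi(t)=(0,t,\dots,t^{2j})$, padded with a zero if necessary. Let $N$ be the law of $\chi(t)$ for $t$ uniform on $[0,1]$. Draw $t_1,\dots,t_j$ independently and uniformly from $[0,1]$. Let $P$ give mass $1/(2n)$ to each $\chi(t_i)$ and its remaining mass to $e_1$. The polynomial $-\prod_i(t-t_i)^2$, with a large weight on the first coordinate, yields a linear scorer of risk zero.

Each $\chi(t_i)$ is absent from the sample with probability at least $1/2$. In that case it has law $N$ and is independent of the data, so it is misranked with probability $1/2$. The average risk is at least $j/(8n)$.

*The term $\sqrt{\rho k/n}$.* We may assume $\rho\ge k/n$, since otherwise the previous term is larger. Choose $2j+1$ coordinate vectors and name them $e_\star$ and $e_{i,\pm}$, for $i\le j$. Let $N$ be uniform on the $e_{i,\pm}$. For uniform $\sigma\in\{\pm1\}^j$, put

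$$P(e_\star)=1-\rho,\qquad P(e_{i,\pm})=\frac{\rho(1\pm\gamma\sigma_i)}{2j},\qquad\gamma=\frac15\sqrt{\frac j{n\rho}}.$$

For any scorer $h$, the numbers $L_{i,\pm}=R(h;\delta_{e_{i,\pm}},N)$ lie in $[0,1]$ and average to $1/2$. Hence

$$R(h)\ge\frac\rho2+\frac{\rho\gamma}{2j}\sum_i\sigma_i(L_{i,+}-L_{i,-}).$$

The linear scorer with value $2$ at $e_\star$ and $\pm\sigma_i$ at $e_{i,\pm}$ has risk $\rho/2-\rho\gamma/4$.

Sample laws that differ in one $\sigma_i$ have Kullback–Leibler divergence at most $3n\rho\gamma^2/j=3/25$. By Pinsker's inequality, their total variation distance is at most $1/4$. Every learner therefore has $\mathbb E[\sigma_i(L_{i,+}-L_{i,-})]\ge-1/4$, and its average excess risk is at least $\rho\gamma/8$. ∎

The circle construction has two further consequences when $0<ab\le1$.

First, the ROC bound (6) is optimal. For $y\in[ab/2,1/2]$, take $s'=2y$ and $s=ab/(2y)$. A classifier with expected FPR at most $y$ for every $u$ can accept at most half of the circle in expectation. Its average FNR is then at least $ab/(4y)$.

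Second, clean unlabeled data cannot improve (i) in the worst case. If $ss'=ab$, choose the class prior $\pi$ so that $\pi(s+a)=(1-\pi)(s'+b)$. Then $\pi P+(1-\pi)N$ is also independent of $u$.

The optimal learner must leave the class $\mathcal F$.

**Proposition 10 (linear outputs lose first order).** Let $\alpha\le1/3$. For every $n$ and every learner that returns a linear scorer on $\mathbb R^2$, there is a linearly separable problem with a clean negative set on which the expected risk is at least $a/2$.

*Proof.* Let $v_0=(0,1)$ and $v_\pm=(\pm1,-1)$. Take $N=D=\delta_0$, and consider the two problems

$$P=(1-a)\delta_{v_0}+a\delta_{v_\pm},\qquad C=\delta_{v_\mp}.$$

They are separated by the weight vectors $(\pm2,1)$, and they have the same $A$ and $B$. Since $2v_0+v_++v_-=0$, a linear scorer either vanishes on all three points or is negative on one of them. Its risk, averaged over the two problems, is at least $\min\{1/2,\,1-a,\,a/2\}=a/2$. ∎

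This covers every surrogate loss over linear scorers, and rpAUC at every trimming level. On the same problems, the risk of our learner tends to zero. The example also shows what trimming misses. Once a fraction $\alpha$ of $A$ is trimmed, a scorer may discard either $v_+$ or $v_-$ at no cost, while the safe choice is to rank both above the negatives.

## 6 Boosting for Robust AUC Optimization

We now replace enumeration by a weighted classification oracle. Given points $x_i$ and real weights $w_i$, the oracle returns a set $S\in\mathcal H$ that maximizes $\sum_iw_i1_S(x_i)$.

We also allow a stronger adversary. In the *adaptive insertion* model, $(1-\alpha)n$ instances are drawn from $P$ and $(1-\beta)n$ from $N$. An adversary inspects them and fills each set up to size $n$. Each set is then shuffled.

**Algorithm 1 (balanced boosting).** The input is the two sets and $\varepsilon\in(0,1]$. The quantities $U,V$ are computed on the empirical distributions $\hat A,\hat B$.

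1. Set $m=2\lceil4/\varepsilon\rceil$ and $p\equiv1/2$.
2. Find a pair $(S,I)$ as in Definition 1 whose gap $(\sqrt U-\sqrt V)^2$ is within $1/m$ of the largest.
3. If this gap is at most $\varepsilon$, return $p$.
4. On $\{x\in S:p(x)\in I\}$, replace $p$ by
$$\frac{p\sqrt U}{p\sqrt U+(1-p)\sqrt V},$$
rounded toward $1/2$ onto the grid $\{1/m,\dots,1-1/m\}$. Go to Step 2.

**Theorem 11.** Run Algorithm 1 with $\varepsilon=\sqrt{\varepsilon_n}\le1$. It makes at most $3/\varepsilon$ updates and $O(\varepsilon^{-4})$ oracle calls. With probability at least $1-\delta$, for every adaptive insertion, its output satisfies (9) with $\varepsilon$ replaced by $O(\sqrt{\varepsilon_n})$. For separable classes, the same holds for (5).

*Proof.* *Number of updates.* The loss $\mathbb E_{\hat A}[-\ln p]+\mathbb E_{\hat B}[-\ln(1-p)]$ is nonnegative and starts at $2\ln2$. Before rounding, an update changes the loss of an affected instance of $\hat A$ by

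$$\ln\big(p+(1-p)\sqrt{V/U}\big)\le(1-p)\big(\sqrt{V/U}-1\big).$$

So the first expectation changes by at most $\sqrt{UV}-U$. This also holds if $U=0$, since then no instance of $\hat A$ is affected. Symmetrically, the second expectation changes by at most $\sqrt{UV}-V$.

The sum of these bounds is $-(\sqrt U-\sqrt V)^2<-\varepsilon$. Rounding toward $1/2$ adds at most $4/m\le\varepsilon/2$. There are therefore at most $4\ln2/\varepsilon<3/\varepsilon$ updates. At termination every gap is at most $2\varepsilon$.

*Oracle calls.* For every $y>0$,

$$(\sqrt U-\sqrt V)^2\ge(1-y)U+(1-1/y)V .$$

If $U\ge V$, rounding $\sqrt{V/U}$ up to a point $y\in\{1/m,\dots,1\}$ makes the two sides differ by at most $1/m$. The case $V\ge U$ is symmetric. For fixed $y$ and $I$, the right side is linear in $1_S$. One oracle call maximizes it over $\mathcal H$, and another over the complements. Step 2 thus takes $O(m^3)$ calls.

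*Generalization.* Let $\hat P,\hat N$ be the empirical distributions of the clean instances. The pair $(\hat A,\hat B)$ has a decomposition (1) with clean parts $\hat P,\hat N$. Theorems 3 and 5 therefore apply to these empirical distributions.

An update is determined by $S$, a grid interval, and the pair $(U,V)$, which takes at most $(mn+1)^2$ values. Consider the family consisting of $\mathcal H$, the level sets of all possible outputs, and their complements. It does not depend on the sample, and it has $\exp(O(d\ln n/\varepsilon))$ traces on $2n$ points. By (3), with probability at least $1-\delta$, every set $S$ in this family satisfies

$$\Big|\sqrt{P(S)}-\sqrt{\hat P(S)}\Big|=O\Big(\sqrt{\tfrac{\varepsilon}{1-\alpha}}\Big),\qquad\Big|\sqrt{N(S)}-\sqrt{\hat N(S)}\Big|=O\Big(\sqrt{\tfrac{\varepsilon}{1-\beta}}\Big).$$

Fix one instance of a pair and all auxiliary uniform variables. The misranking event for $p$, $G$ or any $f\in\mathcal F$ is then a set in this family. Apply (2) once for each instance. The square roots of the true and empirical clean risks differ by $O(\sqrt{\varepsilon/\kappa})$.

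The same holds for $\Lambda_1$ and $\Lambda_2$, because $a/(1-\beta)$ and $b/(1-\alpha)$ are at most $1/\kappa$. Substituting into the empirical versions of (5) and (9) proves the theorem. ∎

For separable classes with $\beta=0$, Theorem 7 gives risk $\tilde O(d/n)$, while Theorem 11 gives $\tilde O(\sqrt{d/n})$. Adaptivity forces this change of exponent.

**Proposition 12.** Let $q$ be a sufficiently large prime and let $n=2q^2$. There is a class of $qn$ scorers, and hence with $d=O(\ln n)$, with the following property. Under adaptive insertion with $\alpha=1/2$ and $\beta=0$, every learner has expected risk $\Omega(n^{-1/2})$ on some separable problem.

*Proof.* Let $\mathcal X=\{\star\}\cup[n]^{\mathbb F_q}$. The scorers are the indicators of the sets $\{\star\}\cup\{x:x_i=v\}$. Draw a table $Z:\mathbb F_q^2\to[n]$ with independent uniform entries. Independently draw a uniform cell $(i,c)$, and put $v=Z(i,c)$. Define

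$$P=\Big(1-\frac1{2q}\Big)\delta_\star+\frac1{2q}\,\mathrm{Unif}\{x:x_i=v\},\qquad N=\mathrm{Unif}\{x:x_i\ne v\}.$$

Each of the $q^2$ affine maps $h:\mathbb F_q\to\mathbb F_q$ defines an instance $x^h=(Z(j,h(j)))_j$. The $q$ maps with $h(i)=c$ share no other cell. Given $(i,v)$, their instances are therefore independent and uniform on $\{x:x_i=v\}$.

With probability at least $1/2$, at most $q$ of the $q^2$ clean positives differ from $\star$. On this event, couple them with instances $x^h$ satisfying $h(i)=c$. The adversary realizes the coupling by drawing $(c,Z)$ from its conditional law. It inserts the remaining $x^h$ and pads with copies of $\star$. The positive set then consists of all the $x^h$ and $q^2$ copies of $\star$, so it depends only on $Z$.

Reveal $Z$ to the learner. The posterior of $(i,c)$ is uniform on the set $W$ of cells $(j,c')$ whose entry does not occur in coordinate $j$ of the negative sample. A fresh positive other than $\star$ has posterior density

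$$L(x)=\frac n{|W|}\sum_{(j,c')\in W}1[x_j=Z(j,c')]$$

with respect to the uniform law on $[n]^{\mathbb F_q}$. Under that law the coordinates are independent, so $\operatorname{Var}L\le nY/|W|^2$. Here $Y$ counts the triples $(j,c',c'')$ with $Z(j,c')=Z(j,c'')$.

We have $\mathbb EY\le n$, $|W|\le q^2$, and

$$\mathbb E|W|\ge q(q-1)(1-1/n)^n\ge q^2/8 .$$

Thus, with probability at least $1/32$, both $|W|\ge q^2/16$ and $Y\le32n$. In that case $\operatorname{Var}L=O(1)$, and the Paley–Zygmund inequality gives $\Pr[L\ge1/2]=\Omega(1)$.

For independent uniform $X_1,X_2$, every scorer misranks a draw from $L$ against a uniform draw with probability at least

$$\tfrac12\,\mathbb E\min\{L(X_1),L(X_2)\}=\Omega(1).$$

Finally, $N$ is within total variation distance $1/n$ of the uniform law, and positives other than $\star$ have mass $1/(2q)$. The average risk is therefore $\Omega(1/q)$. ∎

## 7 Conclusion and Future Work

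We studied AUC optimization from two arbitrarily contaminated sets and reached two main conclusions.

1. For separable classes, the optimal limiting risk is exactly half the product of the two contamination odds. Class overlap adds a term of order $\min\{\eta,\sqrt{\eta\rho}\}$.
2. A balanced scorer attains these bounds without knowing the contamination rates, and remains consistent under mutual contamination. Trimming within the linear class does not attain them.

The logarithmic gap in Theorem 9 remains open. So does the question of whether the fast rate of Theorem 7 can be achieved with polynomially many oracle calls. We have not evaluated the algorithms experimentally.
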